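# Most Expressive Higher-Order Link Prediction through Invisible Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order link prediction asks which sets of $k$ nodes are missing hyperedges of a hypergraph. A representation of such sets is most expressive if it identifies two sets exactly when an automorphism maps one to the other. Message passing is limited by the Generalized Weisfeiler-Lehman-1 (GWL-1) algorithm, and a common remedy is to rewire the hypergraph first. We ask how large a rewiring must be for GWL-1, with the candidate set labeled, to become most expressive. A rewiring that preserves automorphisms can require $n^{k/2-o(1)}$ nodes and hyperedges on an input of size $O(n)$, whatever the preprocessing time. This exponent is exact for even $k$, and the cost reaches $2^{\Omega(n)}$ for large $k$. Our main result is that symmetry breaking removes this barrier with no loss of invariance. Every $n$-node hypergraph has a most expressive rewiring of size $k!\,n^{O(1)}$, and one of quasi-polynomial size for every $k$. These rewirings depend on an arbitrary order of the nodes, but GWL-1 cannot detect that order. Their size is optimal up to a polynomial when the best circuit for the orbit problem is used in the construction.

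## 1 Introduction

Hypergraphs record which objects occur together. Consider a bank of switches, with a node for each position of each switch and a hyperedge for each observed joint setting of a few switches. Suppose the observed settings of switches $\{1,2,3\}$, and those of $\{3,4,5\}$, are the ones with an even number of switches on. Then only even settings of $\{1,2,4,5\}$ can occur. A link predictor should separate these from the odd settings. It should also treat alike any two settings related by a symmetry of the data.

Zhang, Xin and Dey (2024) call a representation that meets both demands on all $k$-node sets *$k$-node most expressive*. They observe that hypergraph neural networks (hyperGNNs) bounded by GWL-1 see symmetries that do not exist. Their remedy is to add and drop hyperedges before message passing. They prove that their covering hyperedges preserve node invariance and can increase expressivity. This leaves open whether the goal itself can be reached by rewiring, and at what cost.

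One can always add all $\binom nk$ candidate sets as hyperedges, each tagged with its isomorphism class. We ask how far this can be reduced. We allow any change to the hyperedges, virtual nodes, attributes and unlimited preprocessing time. One rewiring must serve all candidates of size $k$.

The answer depends on how invariance is obtained. The usual way is to preserve the automorphisms of the input, and we show that this is inherently expensive. There is a much cheaper way: break the automorphisms in a manner that GWL-1 cannot see. The false symmetries of GWL-1 then become the source of invariance.

**Contributions.**

- **A most expressive rewiring for every hypergraph.** It has size $k!\,n^{O(1)}$ or, for any $k$, size quasi-polynomial in the input (Theorem 5.3). Invariance is exact and holds for all network weights.
- **A characterization of the optimal size.** GWL-1 can evaluate any Boolean circuit on a labeled set while revealing only the output and the set's attributes (Theorem 5.2). The least size of a most expressive rewiring is therefore polynomially equivalent to a circuit complexity (Proposition 5.4).
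- **Symmetry breaking is necessary.** Preserving automorphisms can cost $n^{k/2-o(1)}$ nodes and hyperedges for fixed $k$, which is tight for even $k$. It can cost $2^{\Omega(n)}$ for large $k$ (Theorems 4.2 and 4.3, Proposition 4.4). On the same inputs, breaking symmetry costs $n^{O(1)}$.
- **Virtual nodes are necessary.** Without them, any rewiring that keeps the node distinctions of GWL-1 can need $n^{\lfloor k/2\rfloor-o(1)}$ hyperedges, even if it breaks symmetry (Theorem 4.2).

## 2 Background

We write $[n]=\{1,\dots,n\}$, $\triangle$ for symmetric difference, and $\{\!\{\cdot\}\!\}$ for multisets. Input hypergraphs $\mathcal H=(\mathcal V,\mathcal E)$ are unattributed and have $n$ nodes. Rewired hypergraphs may have repeated hyperedges and integer attributes on nodes and hyperedges.

The *order* of a hypergraph is its number of nodes plus its number of hyperedges, counted with multiplicity. Its *size* is its order plus its number of incidences. Its *star expansion* is the bipartite incidence graph.

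### 2.1 Isomorphisms on Higher Order Structures

Two node sets are *isomorphic*, written $S\simeq S'$, if an automorphism of $\mathcal H$ maps $S$ to $S'$. A function $f$ on $k$-sets is a *complete invariant* if $f(S)=f(S')$ exactly when $S\simeq S'$. Throughout, $2\le k\le n$.

### 2.2 Generalized Weisfeiler-Lehman-1

Given a candidate set $S$, give each node the *label* $1$ if it lies in $S$ and $0$ otherwise. This is the zero-one labeling trick of Zhang et al. (2021). Let $h_v^0$ be the attribute and label of $v$, and let $f_e^0$ be the attribute of $e$. GWL-1 (Huang and Yang, 2021) iterates

$$f_e^{i+1}=\big(f_e^i,\{\!\{h_v^i:v\in e\}\!\}\big),\qquad h_v^{i+1}=\big(h_v^i,\{\!\{f_e^{i+1}:e\ni v\}\!\}\big).$$

The *value* of a node or hyperedge is its whole sequence of iterates. The *plain value* is the value for $S=\emptyset$. It is obtained from the value for any $S$ by erasing labels. We order iterates and values lexicographically, treating multisets as sorted lists. The representation of $S$ is

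$$h(S,\mathcal H)=\{\!\{\text{value of }v: v\in S\}\!\}.$$

Two standard facts will be used. Both apply across different labeled hypergraphs.

**Lemma 2.1.**

(a) *The value of a node or hyperedge determines the multiset of values of its neighbors in the star expansion.*

(b) *Suppose nodes are colored so that the color of $v$ determines its attribute, its label, and the multiset of pairs (attribute of $e$, multiset of colors in $e$) over all $e\ni v$. Then nodes of equal color have equal values.*

### 2.3 Invariance and Expressivity

**Definition 2.2.** A *rewiring* of $\mathcal H$ is any attributed multi-hypergraph $\hat{\mathcal H}$ whose node set contains $\mathcal V$. Its other nodes are *virtual*. It is

- *$k$-node invariant* if $S\simeq S'$ implies $h(S,\hat{\mathcal H})=h(S',\hat{\mathcal H})$ for all $k$-sets $S,S'\subseteq\mathcal V$;
- *$k$-node expressive* if the converse implication holds;
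- *$k$-node most expressive* if it is both invariant and expressive.

Isomorphism here always refers to the input $\mathcal H$. A hyperGNN bounded by GWL-1 is invariant on an invariant rewiring for every choice of weights.

The labels cannot be omitted. On the $5$-cycle, invariance of the plain values on the five edges forces all nodes to have one value. Edges and non-edges are then confused, whatever the rewiring.

**Definition 2.3.** A rewiring is *symmetric* if every automorphism of $\mathcal H$ extends to an attribute-preserving automorphism of $\hat{\mathcal H}$. It is *faithful* if nodes with different plain values in $\mathcal H$ have different plain values in $\hat{\mathcal H}$.

Symmetric rewirings are invariant. Every deterministic preprocessing that keeps the nodes and commutes with renaming them is symmetric. This includes substructure features, cell liftings, and the deterministic covering hyperedges of Zhang, Xin and Dey.

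Let $c(v)\in[n]$ be the rank of the plain value of $v$ among the plain node values of $\mathcal H$. Any rewiring that gives each $v\in\mathcal V$ the attribute $c(v)$ is faithful.

## 3 Related Work and Existing Issues

Most expressive set representations were introduced by Srinivasan and Ribeiro (2020). Zhang et al. (2021) obtain them from the labeling trick, assuming a network that is already most expressive on nodes. GWL-1 is not such a network. Random features give universality, but their invariance holds only in distribution (Abboud et al., 2021).

Veličković (2022) proposed viewing stronger architectures as message passing on modified graphs, and Jogl et al. (2023) proved such simulations. Jiang et al. (2026) study an expressivity hierarchy for hyperGNNs. These works concern particular architectures or transformations. We optimize over all transformations of a given input.

Lower bounds from symmetry are known for invariant tensor networks (Maron et al., 2019), symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020) and subspace-invariant formulas (Rossman, 2017). Gwynne and Kullmann (2014) prove a related bound for encodings of parity systems under unit propagation. Our hard inputs use the parity gadget of Cai, Fürer and Immerman (1992). The proofs adapt bottleneck counting (Haken, 1985), the orthogonality argument of Rao (1947), and the moment method for upper tails (Janson et al., 2004).

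Grohe (1999) simulated monotone circuits by color refinement, and our modules adapt his one-way switches. In that simulation the refinement exposes the value of every gate, which would destroy invariance here. Revealing only the output is the goal of private computation (Feige et al., 1994). We achieve it without randomness, against an observer limited to GWL-1.

Bhattacharyya (2026) also sorts an input and then runs an asymmetric network on it. His compilation stays within symmetric circuits and, on graphs, covers targets that are already WL-invariant. Our targets are arbitrary.

## 4 A Limitation of Rewiring

Consider a system of distinct homogeneous linear equations over $\mathbb F_2$ in $M$ variables, each involving between $1$ and $r$ variables. Its *parity hypergraph* has a pair of nodes $P_i=\{i^0,i^1\}$ for each variable. For $I\subseteq[M]$ and $x\in\mathbb F_2^I$, call

$$S_{I,x}=\{i^{x_i}:i\in I\}$$

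a *transversal* of $I$. It is *even* if $\sum_i x_i=0$. For each equation, the even transversals of its set of variables are hyperedges.

To make the pairs recognizable, add disjoint sets of padding nodes $O_0,\dots,O_M$, with $|O_0|=r+3$ and $|O_i|=r$ otherwise. Add the hyperedges $b_i=O_i\cup P_i\cup P_{i+1}$ for $0\le i\le M$, where $P_0=P_{M+1}=\emptyset$. A vector $y\in\mathbb F_2^M$ defines the *flip* $i^a\mapsto i^{a+y_i}$.

**Lemma 4.1.** *In a parity hypergraph, every $P_i$ and $O_i$ is a union of plain value classes. The automorphisms are the flips by solutions of the system, composed with permutations within the sets $O_i$.*

**Theorem 4.2.** *Fix $k\ge3$. For infinitely many $n$ there is an $n$-node parity hypergraph of size $O(n)$ with the following properties, where constants depend on $k$.*

(a) *Every symmetric $k$-node expressive rewiring has order $\Omega(n^{k/2}/\log^{2k}n)$.*

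(b) *Every faithful $k$-node most expressive rewiring without virtual nodes has $\Omega(n^{\lfloor k/2\rfloor}/\log^{2k}n)$ hyperedges.*

Part (a) already rules out linear-size symmetric preprocessing for triangle prediction. Its proof also bounds accuracy. The observed hyperedges imply many further parity relations on $k$ variables. We exhibit a family of these on which any predictor based on a symmetric rewiring of order $N$ tells even from odd transversals with accuracy at most

$$\tfrac12+O\big(N\,n^{-k/2}\log^{2k}n\big).$$

**Theorem 4.3.** *For infinitely many $n$ there are $k=\Theta(n)$ and an $n$-node parity hypergraph of size $O(n)$, with hyperedges of size at most $8$, whose symmetric $k$-node expressive rewirings all have order $2^{\Omega(n)}$.*

The idea is that message passing must combine partial parities at some node or hyperedge. Symmetry then forces a copy of that location for every setting of the parities it can hold.

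Splitting each candidate into two halves shows that Theorem 4.2(a) is tight for even $k$, up to logarithmic factors. It also shows that Theorem 4.3 is tight up to the constant in the exponent.

**Proposition 4.4.** *Every hypergraph has a faithful, symmetric, $k$-node most expressive rewiring of order $O\big(\binom n{\lceil k/2\rceil}k\log n\big)$.*

## 5 Method

We build a hypergraph on which GWL-1 runs a program and sees only its control flow. We then write a program whose control flow is the same, up to isomorphism, for all candidates with the same output and attributes.

**Programs.** A *program* consists of registers and modules. Each register $x$ has an attribute and an alphabet $A_x$. The alphabet is $\{0\}$ for special registers called *sources*, and $\{0,1\}$ for the others.

A *module* $(x,y)\to z$ has two distinct input registers, an output register that is not a source, and a partial function $\varphi$ from $A_x\times A_y$ to $\{0,1\}$. The dependencies between registers are acyclic.

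A *run* starts by writing the letter $0$ in a chosen set of sources. A module *fires* if its inputs hold letters $a,b$ for which $\varphi(a,b)$ is defined. It then writes $\varphi(a,b)$ in its output. We consider only runs in which all modules writing to one register agree. A register is *active* if it receives a letter.

The *trace* of a run is the diagram of registers and modules, with attributes and alphabets, in which the active registers and firing modules are marked. It omits the letters held and the functions $\varphi$.

**The hypergraph of a program.** Every register is a *wire*. Each module adds two more wires $p,p'$, with attribute $0$ and alphabet $(A_x\times A_y)\cup\{\bot\}$. It also adds three triples of wires, called *junctions*. Each junction has one *rule* for every $(a,b)\in A_x\times A_y$:

| Junction | Rule for $(a,b)$ |
|---|---|
| $(x,y,p)$ | $(a,\ b,\ (a,b))$ |
| $(x,y,p')$ | $(a,\ b,\ (a,b))$ |
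| $(p,p',z)$ | $((a,b),\ (a,b),\ \varphi(a,b))$ if $\varphi(a,b)$ is defined, and $(\bot,\bot,0)$ otherwise |

A wire $w$ has nodes $(w,\xi)$ for $\xi\in\mathbb F_2^{A_w}$, all carrying the attribute of $w$. Thus a node has one bit for each letter. A rule $(a_1,a_2,a_3)$ of a junction $(w_1,w_2,w_3)$ contributes all hyperedges

$$\{(w_1,\xi_1),(w_2,\xi_2),(w_3,\xi_3)\}\quad\text{with}\quad \xi_1(a_1)+\xi_2(a_2)+\xi_3(a_3)=0. \tag{1}$$

Repeated hyperedges are kept. Finally, add one hyperedge covering the two nodes of each source, and one covering all nodes. Hyperedges have attribute $0$.

Alphabets have at most five letters, so the size is linear in the number of registers and modules. A run is presented to GWL-1 by labeling the node $(s,0)$ of each active source $s$.

**Algorithm.** Number the nodes $1,\dots,n$ so that $c$ is nondecreasing, breaking ties arbitrarily. Encode a $k$-set as the increasing list of its elements, writing $v$ as $v-1$ in $\lceil\log_2n\rceil$ bits. Circuits have two-input gates, which may compute any Boolean function, and some gates are outputs.

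> **Algorithm 1: An Invisible Symmetry Breaking Algorithm**
>
> **Data:** a nondecreasing map $c:[n]\to[n]$, an integer $k$, and a circuit on encoded $k$-sets.
>
> 1. *Sources.* For each $v$, create a source $s_v$ with attribute $c(v)$. Identify $v$ with the node $(s_v,0)$. Write $L_{1,v}=R_{1,v}=s_v$.
> 2. *Ranking.* For $2\le j\le k$ and $u\ne v$, add a module $(L_{j-1,u},s_v)\to L_{j,v}$. Its function is constantly $0$ if $u<v$ and nowhere defined otherwise. Add $(R_{j-1,u},s_v)\to R_{j,v}$ in the same way, with the condition $u>v$.
> 3. *Loading.* For each $j\in[k]$, node $v$ and bit position $t$, add a module $(L_{j,v},R_{k+1-j,v})\to Y_{j,t}$. Its function is constantly the $t$-th bit of $v-1$.
> 4. *Evaluation.* Treat the $Y_{j,t}$ as the circuit's inputs. Add one register and one module for each gate.
> 5. *Disclosure.* For the $t$-th output gate, with register $x$, add a module $(x,y)\to\mathrm{out}_t$, where $y$ is any other register of the circuit. Its function is $0$ when the first argument is $1$, and undefined otherwise.
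> 6. Give $\mathrm{out}_t$ the attribute $n+t$, and all other non-source registers the attribute $0$.
>
> **Result:** the hypergraph $\hat{\mathcal H}$ of this program.

Step 2 breaks symmetry, since it depends on the arbitrary order. But every $k$-subset of a linear order is itself a linear order of length $k$, so this step has the same trace, up to isomorphism, for every candidate.

### 5.1 Algorithm Guarantees

**Lemma 5.1.**

(a) *If two runs, possibly of different programs, have isomorphic traces, then their labeled nodes have the same multiset of values.*

(b) *The nodes of a register receive more than one value if and only if the register is active.*

**Theorem 5.2 (Exact simulation).** *Let $f$ be computed on encoded $k$-sets by a circuit with $s$ gates. Then Algorithm 1 returns a hypergraph of size $O(kn^2+s)$ in which, for all $k$-sets $S,S'\subseteq[n]$,*

$$h(S,\hat{\mathcal H})=h(S',\hat{\mathcal H})\iff f(S)=f(S')\ \text{ and }\ \{\!\{c(v):v\in S\}\!\}=\{\!\{c(v):v\in S'\}\!\}.$$

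*The same holds if $S'$ is evaluated with a second circuit that has the same wiring but different gate functions, with $f(S')$ replaced by that circuit's output.*

Taking $f$ to be a complete invariant gives the main result.

**Theorem 5.3 (Invariance and Expressivity).** *Let $\mathcal H$ have $n$ nodes and $m$ hyperedges, and let $2\le k\le n$. All constants below are absolute.*

(a) *$\mathcal H$ has a faithful $k$-node most expressive rewiring of size $k!\,n^{O(1)}$.*

(b) *It has one of size $\exp((\log(n+m))^{O(1)})$, computable within the same time bound. For inputs $\mathcal H,\mathcal H'$ with the same $n$ and $m$, these rewirings satisfy $h(S,\hat{\mathcal H})=h(S',\hat{\mathcal H}')$ exactly when an isomorphism $\mathcal H\to\mathcal H'$ takes $S$ to $S'$.*

(c) *If $\mathcal H$ is a parity hypergraph, it has one of size $n^{O(1)}$.*

By (c), the inputs of Theorem 4.3 give an exponential separation between preserving and breaking symmetry.

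In (b), preprocessing does not solve an isomorphism problem. It writes $\mathcal H$ into a template, and message passing computes the canonical form.

**Proposition 5.4 (Optimality).** *Let $s_k(\mathcal H)$ be the least size of a circuit computing a complete invariant of $k$-sets. The least size of a $k$-node most expressive rewiring is $O(kn^2+s_k(\mathcal H))$ and at least $(n+s_k(\mathcal H))^{\Omega(1)}$.*

## 6 Discussion

The results separate two reasons why a network can be invariant. Its computation may have the symmetries of the data, or it may be unable to see that it lacks them. Theorems 4.3 and 5.3 show that the first reason can be exponentially more expensive than the second.

The construction is a statement about what is possible, and we do not propose it as a training method. It replaces all original hyperedges, is built for one candidate size, and needs enough rounds to evaluate its circuit.

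The lower bounds concern exact invariance. They do not apply to random augmentations that are invariant only in distribution, such as the training procedure of Zhang, Xin and Dey.

Two quantitative gaps remain for symmetric rewirings. For odd $k$, the exponent of the optimal order lies between $k/2$ and $(k+1)/2$. Also, the construction in Proposition 4.4 can have about $n^k$ incidences, and we do not know whether $n^{k/2+O(1)}$ always suffice.

## 7 Conclusion

Rewiring can make GWL-1 most expressive for higher-order link prediction on every hypergraph, and its optimal size is the circuit complexity of the orbit problem, up to a polynomial. Preserving automorphisms can cost $n^{k/2-o(1)}$ for fixed $k$ and exponentially much in general. Virtual nodes together with invisible symmetry breaking avoid this cost and keep invariance exact.

## Appendix A: Proofs

### A.1 Properties of GWL-1

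**Proof of Lemma 2.1.** Each iterate determines the previous ones. Among the finitely many nodes and hyperedges being compared, a sufficiently late iterate therefore determines the value. The update rule now gives (a).

For (b), induction on $i$ shows that $h_v^i$ is a function of the color of $v$, and that $f_e^i$ is a function of the attribute of $e$ and its multiset of colors. ∎

**Proof of Lemma 4.1.** The $b_i$ are the only hyperedges with more than $r$ nodes, and $b_0$ is the unique largest. Also, $b_{i+1}$ is the only one outside $b_0,\dots,b_i$ that meets $b_i$. By Lemma 2.1(a) and induction, each $b_i$ has a plain value of its own.

The sets $P_i$ and $O_i$ are determined by membership in the $b_j$, so they are unions of classes. Automorphisms therefore preserve each of them. Finally, a flip preserves the even transversals of an equation exactly when it satisfies that equation. ∎

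### A.2 A Limitation of Rewiring

For vectors $\alpha_1,\dots,\alpha_q\in\mathbb F_2^d$ and $T\subseteq[q]$, write $\alpha_T=\sum_{i\in T}\alpha_i$.

**Lemma A.1.** *Let $\mathcal H$ be a parity hypergraph with $M\ge q$ variables. Suppose that for every $g\in\mathbb F_2^d$, the vector $(\langle g,\alpha_i\rangle)_{i\le q}$ extends to a solution. For every symmetric rewiring of order $N$ there is a family $\mathcal U$ of subspaces of $\mathbb F_2^d$ with $\sum_{U\in\mathcal U}|U|\le N$ and the following property.*

*Let $I\subseteq[q]$ and $\theta\ge1$. Suppose that $h(S_{I,x},\hat{\mathcal H})$ depends on $x$, and that every nonempty $T\subseteq I$ with $\alpha_T=0$ has $|T|>\theta$. Then there are $U\in\mathcal U$ and $T_1,T_2\subseteq I$ with*

$$|T_1|,|T_2|\le\theta<|T_1\triangle T_2|,\qquad \alpha_{T_1},\alpha_{T_2}\in U.$$

*Proof.* Let $W$ be the vertex set of the star expansion of $\hat{\mathcal H}$, so $|W|=N$. Let $A$ be its adjacency matrix. The *basic vectors* in $\mathbb R^W$ are the indicators of the nodes with a given attribute, the indicators of the hyperedges with a given attribute, and

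$$\varepsilon_i=\mathbf 1_{i^0}+\mathbf 1_{i^1},\qquad\delta_i=\mathbf 1_{i^0}-\mathbf 1_{i^1}\qquad(i\le q).$$

A *term* is an expression built from basic vectors by pointwise products and multiplication by $A$. Its *parity* $\operatorname{par}(t)$ is the set of $i$ for which $\delta_i$ occurs in it an odd number of times.

**1. The subspaces.** For each $g$, choose an automorphism $\hat g$ of $\hat{\mathcal H}$ extending a flip that corresponds to $g$. It commutes with $A$, multiplies $\delta_i$ by $(-1)^{\langle g,\alpha_i\rangle}$, and fixes the other basic vectors. Hence for every term $t$ and every $z\in W$,

$$t(\hat gz)=(-1)^{\langle g,\alpha_{\operatorname{par}(t)}\rangle}\,t(z). \tag{2}$$

Put $U_z=\{\alpha_{\operatorname{par}(t)}:t(z)\ne0\}$. This set contains $0$ and is closed under addition, because terms can be multiplied. So it is a subspace.

By (2), $U_{\hat gz}=U_z$, and the point $\hat gz$ determines the restriction of $\langle g,\cdot\rangle$ to $U_z$. All $|U_z|$ possible restrictions occur. Thus at least $|U_z|$ points have the subspace $U_z$. The family $\mathcal U$ of distinct subspaces $U_z$ therefore satisfies $\sum|U|\le N$.

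**2. Expanding GWL-1.** Fix a possible iterate $\gamma$. The indicator of the vertices having that iterate can be written in terms of $\mathbf 1_S$ and the attribute indicators, using linear combinations, pointwise products and $A$. The expression does not depend on $S$.

This follows by induction on the updates. Only finitely many earlier iterates $\gamma'$ occur. Neighbor counts are entries of the vectors $A\mathbf 1_{\gamma'}$, and they lie in $\{0,\dots,N\}$. A polynomial can test whether such a count equals a given integer.

Substitute $\mathbf 1_{S_{I,x}}=\frac12\sum_{i\in I}(\varepsilon_i+(-1)^{x_i}\delta_i)$. The number of vertices with iterate $\gamma$ becomes

$$\sum_t a_t\,(-1)^{\sum_{i\in\operatorname{par}(t)}x_i}\,\langle t,\mathbf 1\rangle,$$

where the coefficients $a_t$ do not depend on $x$, and the terms use $\delta_i$ only for $i\in I$.

Since $h(S_{I,x},\hat{\mathcal H})$ depends on $x$, so does one of these numbers. Hence some such term has $\operatorname{par}(t)\ne\emptyset$ and $\langle t,\mathbf 1\rangle\ne0$. Summing (2) over $z$ gives $\alpha_{\operatorname{par}(t)}=0$. Therefore $|\operatorname{par}(t)|>\theta$.

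**3. The bottleneck.** Take a minimal subterm of $t$ whose parity has more than $\theta$ elements. Basic vectors have parity of size at most $1$, and $A$ preserves parity. So this subterm is a product $t_1t_2$ whose factors have parities $T_1,T_2$ of size at most $\theta$.

It is nonzero because $t$ is nonzero. Choose $z$ with $t_1(z)t_2(z)\ne0$, and take $U=U_z$. ∎

Now fix $k\ge3$. Call a $k$-set $I\subseteq[q]$ a *relation* if $\alpha_I=0$. It is *clean* if, for every nonempty proper $T\subset I$, the sum $\alpha_T$ is neither $0$ nor any $\alpha_j$ with $j\notin I$. A subspace $U$ *captures* a relation $I$ if $I$ is covered by subsets of size at most $k/2$ whose sums lie in $U$.

**Lemma A.2.** *For large $q$ and $d=\lceil\frac k2\log_2q\rceil$, there are $\alpha_1,\dots,\alpha_q\in\mathbb F_2^d$ such that:*

(i) *there are $\Omega(q^{k/2})$ clean relations;*

(ii) *every subspace $U$ captures $O(|U|\log^{2k}q)$ relations;*

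(iii) *for every $u\in\mathbb F_2^d$, only $O(q^{\lceil k/2\rceil-k/2}\log^{2k}q)$ relations have a $\lfloor k/2\rfloor$-subset with sum $u$.*

*Proof.* Choose the vectors independently and uniformly.

**1. A tail bound.** Let $X$ count the occurring events $F_I$, indexed by $k$-sets, where $F_I$ depends only on $(\alpha_i)_{i\in I}$. Suppose $B\ge1$ and, for every nonempty $I'\subseteq I$,

$$\Pr[F_I\mid\alpha_i,\ i\notin I']\le Bq^{-|I'|}. \tag{3}$$

Put $\ell=2d^2$, and expand $\mathbb E X^\ell$ over tuples $(I_1,\dots,I_\ell)$. Given the earlier sets, let $J$ be their union and condition on the vectors indexed by $J$.

The next set $I$ has at most $(k\ell+1)^k$ possible intersections with $J$. For each intersection, (3) shows that the conditional probabilities of all completions sum to at most $B$. This also holds when $I\subseteq J$, since $B\ge 1$.

Thus $\mathbb EX^\ell\le((k\ell+1)^kB)^\ell$. By Markov's inequality, $X\le2(k\ell+1)^kB=O(B\log^{2k}q)$ except with probability $2^{-\ell}$.

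**2. Checking (3).** If $T\cap I'$ is a nonempty proper subset of $I'$, then $\alpha_T$ and $\alpha_I$ are independent and uniform under the conditioning in (3).

For (ii), let $F_I$ say that $I$ is a relation captured by $U$. If $|I'|\le k/2$, the probability is at most $2^{-d}\le q^{-|I'|}$. Otherwise, a covering set that meets $I'$ cannot contain it. A union bound over this set gives probability at most $2^k|U|2^{-2d}\le2^k|U|q^{-k}$. So $B=2^k|U|$ works.

For (iii), let $F_I$ say that $I$ is a relation with a $\lfloor k/2\rfloor$-subset $T$ of sum $u$. If $|I'|\le\lceil k/2\rceil$, use the bound $2^{-d}$. Otherwise $I'$ meets both $T$ and $I\setminus T$, and the probability is at most $2^k2^{-2d}$. So $B=2^kq^{\lceil k/2\rceil-k/2}$ works.

**3. Conclusion.** There are at most $2^{d^2}$ subspaces and $2^d$ vectors. Hence (ii) and (iii) hold except with probability $2^{1-d^2}=o(q^{-k})$.

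Given $\alpha_I=0$, the set $I$ fails to be clean with probability at most $2^k(q+1)2^{-d}=o(1)$. The expected number of clean relations is therefore $(1-o(1))\binom qk2^{-d}=\Omega(q^{k/2})$. Outcomes violating (ii) or (iii) contribute $o(1)$ to this expectation. So some outcome satisfies all three properties. ∎

**Proof of Theorem 4.2.** Take the vectors of Lemma A.2. View the clean relations as equations in $q$ variables, and choose among them a basis of their span. Let $\mathcal H$ be the parity hypergraph of this basis, with $r=k$. It has $n=\Theta(q)$ nodes and size $O(q)$.

Each $g\in\mathbb F_2^d$ gives a solution $(\langle g,\alpha_i\rangle)_i$. We write $g$ also for the corresponding flip. Every solution satisfies every clean relation. So, by Lemma 4.1, the even and odd transversals of a clean relation are non-isomorphic.

**Part (a).** Suppose $h(S_{I,x},\hat{\mathcal H})$ depends on $x$ for a clean relation $I$. Apply Lemma A.1 with $\theta=k/2$, and put $T_3=I\setminus(T_1\triangle T_2)$. Then $|T_3|<k/2$ and $\alpha_{T_3}=\alpha_{T_1}+\alpha_{T_2}\in U$. Since $T_1,T_2,T_3$ cover $I$, the subspace $U$ captures $I$.

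By (ii), this can happen for only $O(N\log^{2k}q)$ clean relations. An expressive rewiring needs it for all $\Omega(q^{k/2})$ of them, which proves (a).

On every other clean relation, a predictor is correct for exactly half of the transversals. This proves the accuracy bound of Section 4, for a uniform transversal of a uniform clean relation.

**Part (b).** Let $\hat{\mathcal H}$ be faithful and most expressive, with node set $\mathcal V$. Let $E$ range over its classes of hyperedges with equal plain value. Each $P_i$ is a union of plain classes of $\hat{\mathcal H}$, so $|e\cap P_i|$ is constant on $E$. Define

$$J(E)=\{i:|e\cap P_i|=1\text{ for }e\in E\},\qquad\lambda_E(R)=|\{e\in E:R\subseteq e\}|.$$

**1. Invariance of counts.** Suppose $|R|\le k$, and $R$ has at most one node in each pair and at most one padding node. We claim that for every $g$,

$$\lambda_E(gR)=\lambda_E(R). \tag{4}$$

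Extend $R$ to a $k$-set $S$ of the same kind. Invariance gives $h(S,\hat{\mathcal H})=h(gS,\hat{\mathcal H})$. Plain values identify the pairs, so each $u\in S$ has the same value under $S$ as $gu$ has under $gS$.

By Lemma 2.1(a), the value of a node of $R$ determines how many hyperedges of $E$ contain all of $R$. This proves (4). It also shows that $i^0$ and $i^1$ have equal plain values whenever $\alpha_i\ne0$.

**2. Every clean relation lies in some $J(E)$.** Suppose a clean relation $I$ lies in none. Fix $E$ and put $T=I\cap J(E)$, a proper subset of $I$. Each $e\in E$ contains exactly one transversal of $T$.

The vectors $\alpha_i$ with $i\in T$ are independent, so the flips $g$ act transitively on these transversals. By (4), $E$ is distributed equally among them. Now consider the hyperedges of $E$ through a node $w$.

- If $w$ lies outside the pairs of $I$, cleanness implies that the flips $g$ fixing $w$ still act transitively on the transversals of $T$. Apply (4) to a transversal together with $w$. The hyperedges through $w$ are equally distributed among the transversals.
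- If $w\in P_j$ with $j\in I\setminus T$, then $w$ lies in all or none of the hyperedges of $E$. The same conclusion holds.
- If $w\in P_j$ with $j\in T$, the hyperedges through $w$ are equally distributed among the transversals containing $w$.

Under the candidate $S_{I,x}$, color each node by its plain value and its label. The attribute and colors of $e\in E$ are determined by $E$ and the set $\{i\in I:i^{x_i}\in e\}$. By the three cases, the number of hyperedges of $E$ through $w$ with any given such set depends only on the color of $w$, and not on $x$.

Lemma 2.1(b) then shows that $h(S_{I,x},\hat{\mathcal H})$ is independent of $x$. This contradicts expressivity.

**3. Orthogonality.** Define vectors indexed by the hyperedges of $\hat{\mathcal H}$:

$$\chi_T(e)=\prod_{i\in T}\big(\mathbf 1[i^0\in e]-\mathbf 1[i^1\in e]\big).$$

By step 2, $\chi_T\ne0$ for every subset $T$ of a clean relation.

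Let $|T|=|T'|=\lfloor k/2\rfloor$ and $\alpha_T\ne\alpha_{T'}$. On a class $E$, the product $\chi_T\chi_{T'}$ vanishes unless $T\cup T'\subseteq J(E)$. In that case its sum over $E$ is

$$\sum_x(-1)^{\sum_ix_i}\,\lambda_E(S_{T\triangle T',x}).$$

Choose $g$ with $\langle g,\alpha_{T\triangle T'}\rangle=1$. By (4), the sum equals its own negative, so it is zero. Thus $\chi_T$ and $\chi_{T'}$ are orthogonal.

The number of hyperedges is therefore at least the number of distinct sums of $\lfloor k/2\rfloor$-subsets of clean relations. By (i) and (iii), this is $\Omega(q^{\lfloor k/2\rfloor}/\log^{2k}q)$. ∎

**Proof of Theorem 4.3.** Spielman (1996) gives constants $\rho,\beta>0$ and, for infinitely many $q$, a linear code $D\subseteq\mathbb F_2^q$ with three properties. Its dimension is at least $\rho q$, its minimum distance is at least $\beta q$, and its encoding map is computed by $O(q)$ XOR gates.

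By the transposition principle (Bürgisser et al., 1997, Chapter 13), the transposed map also needs only $O(q)$ XOR gates. Its kernel is $D^\perp$. Introduce a variable and an equation for each gate, and equations setting the outputs to zero.

This gives $O(q)$ equations with at most three variables each, whose solutions restrict to exactly $D^\perp$ on the first $q$ variables. Let $\mathcal H$ be the parity hypergraph, with $r=3$. Then $n=\Theta(q)$.

Let $\alpha_1,\dots,\alpha_q$ be the columns of a parity-check matrix of $D$ with $d=q-\dim D$ rows. The hypothesis of Lemma A.1 holds, and $\alpha_T=0$ exactly when $T$ is the support of a codeword.

Put $k=d+1$. Every $k$-set $I\subseteq[q]$ contains the support of a nonzero codeword, so $\beta q\le k\le(1-\rho)q+1$. Automorphisms preserve the parity of a transversal on that support. Hence, in an expressive rewiring, $h(S_{I,x},\hat{\mathcal H})$ depends on $x$.

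Apply Lemma A.1 with $\theta=\beta q/5$. Every $I$ contains a set $T=T_1\triangle T_2$ with $\theta<|T|\le2\theta$ and $\alpha_T\in\bigcup\mathcal U$. Distinct sets of this size have distinct sums, because $4\theta<\beta q$. So there are at most $N$ such sets.

A uniform $k$-set contains a given one with probability at most $(k/q)^\theta$. For large $q$ this gives $N\ge(1-\rho/2)^{-\theta}=2^{\Omega(n)}$. ∎

**Proof of Proposition 4.4.** Number the isomorphism classes of $k$-sets with $O(k\log n)$ bits. Give each $v\in\mathcal V$ the attribute $c(v)$ and drop all hyperedges.

For each $\lfloor k/2\rfloor$-set $X$, add a virtual node $p_X$ and the hyperedge $X\cup\{p_X\}$, both with attribute $0$. For each $\lceil k/2\rceil$-set $Y$ and bit position $t\ge1$, add the following hyperedge with attribute $t$:

$$Y\cup\{p_X: X\cap Y=\emptyset\text{ and bit }t\text{ of the class of }X\cup Y\text{ is }1\}.$$

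This rewiring is symmetric and faithful, and it has the stated order.

The value of $p_X$ determines whether $X\subseteq S$. Fix $v\in S$. Bit $t$ of the class of $S$ is $1$ exactly when $v$ lies in a hyperedge of attribute $t$ that has $\lceil k/2\rceil$ labeled nodes and contains some $p_X$ with $X\subseteq S$. By Lemma 2.1(a), the value of $v$ determines this. ∎

### A.3 Method

**Proof of Lemma 5.1.** Fix a run. A register that holds the letter $a$ is said to *know* $a$. If the inputs of a module hold $a$ and $b$, its wires $p,p'$ know $(a,b)$. Wires know nothing else. Thus every wire knows at most one letter, and we call it *active* if it knows one.

A rule is *satisfied* if all three of its letters are known by their wires.

**1. No rule has exactly two known letters.** In the junction $(x,y,p)$, the letter $(a,b)$ is known exactly when $a$ and $b$ both are. The same holds for $p'$.

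In the junction $(p,p',z)$, the first two letters of a rule are both known or both unknown. If they are known, they are not $\bot$. The module then fires, and the third letter is known.

Each of the first two junctions has one satisfied rule if both inputs are active, and none otherwise. The third has one if the module fires, and none otherwise. So the trace determines the active wires and the number of satisfied rules in each junction.

**2. The coloring.** If $w$ knows $a$, color $(w,\xi)$ by $(w,\xi(a))$ and call $\xi(a)$ its *visible bit*. If $w$ is inactive, color all its nodes $(w,*)$.

Fix a node $(w_1,\xi_1)$ and a rule of a junction containing $w_1$, in any position. Call the other wires $w_2,w_3$. By (1), this rule's hyperedges through the node correspond to the affine hyperplane

$$\xi_2(a_2)+\xi_3(a_3)=\xi_1(a_1),$$

which has $2^{|A_{w_2}|+|A_{w_3}|-1}$ points. There are two cases.

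- *The rule is not satisfied.* By step 1, at least one of $a_2,a_3$ is unknown, so the equation involves a coordinate that is not visible. The colors of the other two nodes are then equally distributed over all their possible combinations.
- *The rule is satisfied.* All three coordinates are visible. The other two visible bits are equally distributed over the two pairs whose sum is the visible bit of $(w_1,\xi_1)$.

Neither distribution depends on the letters in the rule. The number of rules in a junction depends only on the alphabets. The colors in the covering hyperedges depend only on the alphabets and the active wires.

Therefore the trace and a node's color determine the multiset required in Lemma 2.1(b). They also determine the node's attribute and label.

Given two runs with isomorphic traces, use the isomorphism to name their wires alike. Lemma 2.1(b) shows that nodes of equal color have equal values. This proves (a). It also shows that all nodes of an inactive register have one value.

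**3. Active registers are split.** Call a real function $F$ on the nodes *aligned* if it vanishes on inactive wires and equals $\mu_w(-1)^{\text{visible bit}}$ on each active wire $w$, for some $\mu_w\ge0$.

Let $F_0(z)$ be the label of $z$, minus the label of its partner if $z$ lies in a two-node hyperedge. Then $F_0$ is aligned, with $\mu_s=1$ on active sources. Define

$$F_{i+1}(z)=F_i(z)+\sum_{\{z,z',z''\}}F_i(z')F_i(z''),$$

where the sum is over the three-node hyperedges through $z$. By Lemma 2.1(a), every $F_i$ is constant on nodes of equal value.

Suppose $F_i$ is aligned. By the distributions in step 2, an unsatisfied rule contributes zero to the sum. A satisfied rule contributes a positive constant times $\mu_{w_2}\mu_{w_3}(-1)^{\text{visible bit of }z}$. Hence $F_{i+1}$ is aligned, no $\mu_w$ decreases, and $\mu_{w_1}$ becomes positive once $\mu_{w_2}$ and $\mu_{w_3}$ are positive for some satisfied rule.

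Every active wire other than a source has a satisfied rule whose other two wires come earlier in the program. By induction, $\mu_w>0$ eventually holds on all active wires. The nodes of each active wire therefore have at least two values, which proves (b). ∎

**Proof of Theorem 5.2.** The program has $O(kn^2+s)$ registers and modules, which gives the size bound.

Consider the run for $S$, and let $\operatorname{rk}(v)\in[k]$ be the position of $v\in S$ in increasing order. Induction on $j$ gives:

- $L_{j,v}$ is active exactly when $v\in S$ and $\operatorname{rk}(v)\ge j$;
- $R_{j,v}$ is active exactly when $v\in S$ and $\operatorname{rk}(v)\le k+1-j$.

All modules writing to these registers write $0$. For each $j$ and $t$, exactly one loading module fires, namely the one for the $j$-th element of $S$. So there are no conflicts, and the registers $Y_{j,t}$ hold the encoding of $S$.

Every evaluation module fires. The register $\mathrm{out}_t$ is active exactly when bit $t$ of $f(S)$ is $1$.

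*Equal representations give equal outputs.* The representation of $S$ determines the attributes of its nodes. Through the hyperedge covering all nodes, it also determines the multiset of all node values. It therefore determines how many values have the attribute $n+t$. By Lemma 5.1(b), it determines $f(S)$.

*Equal outputs give equal representations.* Suppose $S$ and $S'$ have equal outputs and equal multisets of attributes. Since $c$ is nondecreasing, their $j$-th elements have equal attributes for every $j$. So there is a permutation $\pi$ of $[n]$ that preserves $c$ and maps $S$ to $S'$ in increasing order.

Apply $\pi$ to the indices $u,v$ in steps 1–3 of Algorithm 1, and fix all other registers and modules. This is an isomorphism of the diagrams, because step 2 creates a module for every ordered pair $u\ne v$.

The active registers in steps 1–3 depend only on membership in $S$ and on ranks. So do the firing modules. For example, $(L_{j-1,u},s_v)\to L_{j,v}$ fires exactly when $u,v\in S$ and $j-1\le\operatorname{rk}(u)<\operatorname{rk}(v)$.

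Step 4 has the same trace in every run, and the trace of step 5 depends only on the output. The two traces are therefore isomorphic, and Lemma 5.1(a) applies.

The trace omits the gate functions, so both directions also hold for two circuits with the same wiring. ∎

**Proof of Theorem 5.3.** Isomorphic sets have equal multisets of attributes $c$. So Theorem 5.2, applied to a complete invariant, gives a faithful most expressive rewiring. It remains to supply circuits. We use the standard fact that an algorithm with running time $T$ yields circuits of size $T^{O(1)}$, constructible in time $T^{O(1)}$.

(a) Fix a generating set of $\operatorname{Aut}(\mathcal H)$ with at most $n^2$ elements. Given generators of a permutation group, one can compute in polynomial time the orbit of a point, a group element taking it to any point of that orbit, and generators of its stabilizer (Furst et al., 1980).

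This computes the lexicographically least image of a $k$-tuple in polynomial time. Move the first entry to the least point of its orbit, pass to the stabilizer of that point, and continue. The least result over the $k!$ orderings of $S$ is a complete invariant. With the generators built in, its circuit has size $k!\,n^{O(1)}$.

(b) Babai (2019) computes a canonical form of an $N$-vertex graph deterministically in time $\exp((\log N)^{O(1)})$. Apply this to the star expansion, with the hyperedges and the nodes of $S$ marked by standard gadgets. The result is a complete invariant of the pair $(\mathcal H,S)$.

Supply the incidence matrix to the circuit through constant gates. Its wiring then depends only on $n$, $m$ and $k$.

Isomorphic pairs have the same sorted attributes $c$ and equal outputs, so Theorem 5.2 gives equal representations. Non-isomorphic pairs have different outputs, and the proof of Theorem 5.2 reads these outputs from the representations.

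(c) Let $I=\{i:|S\cap P_i|=1\}$, and let $S_{I,x}$ be the part of $S$ in these pairs. By Lemma 4.1, the following data form a complete invariant: the numbers $|S\cap O_i|$ and $|S\cap P_i|$, and the class of $x$ modulo restrictions of solutions to $I$. Gaussian elimination computes a canonical representative of this class in time $n^{O(1)}$. ∎

**Proof of Proposition 5.4.** The upper bound is Theorem 5.2. For the lower bound, take a most expressive rewiring of size $\sigma\ge n$.

Given $S$, run GWL-1 until it stabilizes, numbering the iterates of each round in lexicographic order. List, in order, the values that occur in connected components meeting $S$. For each, output whether it belongs to nodes or hyperedges, its attribute and label, its multiplicity in $S$, and its number of neighbors with each listed value. Attributes may be replaced by their ranks in $\hat{\mathcal H}$.

By Lemma 2.1(a), this table depends only on $h(S,\hat{\mathcal H})$. It also determines all the iterates of the listed values, and hence $h(S,\hat{\mathcal H})$. It is therefore a complete invariant, and it is computed in time $\sigma^{O(1)}$. Thus $n+s_k(\mathcal H)\le\sigma^{O(1)}$. ∎
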